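\documentclass[a4paper,UKenglish,cleveref,autoref,thm-restate]{lipics-v2021}

\pdfoutput=1
\hideLIPIcs
\nolinenumbers

\title{Comparing Terms in Reduction Orders: Conditional Lower Bounds and the Role of Repeated Variables}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Comparing Terms in Reduction Orders}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Equational logic and rewriting}
\keywords{term rewriting, reduction order, path order, fine-grained complexity}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{enumerate}

\renewcommand{\AA}{\mathcal{A}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\lex}{\mathsf{lex}}
\newcommand{\code}{\mathsf{code}}
\newcommand{\key}{\mathsf{key}}
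\newcommand{\prd}[1]{\langle #1 \rangle}

\begin{document}

\maketitle

\begin{abstract}
Assuming the Hitting Set Conjecture, terms of total size $n$ cannot be
compared in time $O(n^{2-\varepsilon})$ by any simplification order that
orients associativity and right distributivity in the usual directions. The
same holds for every ground total reduction order that orients these rules and
four rules for $\m{0}$ and $\m{1}$. Under the same conjecture, a lexicographic
path order over a fixed finite signature admits such an algorithm exactly when
the signature is monadic or the order is total on the terms considered.
Unconditionally, a ground total weighted path order with a total precedence
can be decided in $O(kn\log n)$ steps if no variable occurs more than $k$ times
in the left term. Here a comparison in the underlying algebra counts as one
step.
\end{abstract}

\section{Introduction}

Theorem provers compare terms very often, and the two classical orders they use
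differ in cost. The Knuth--Bendix order (KBO) takes linear time~\cite{Loc06a}
but cannot orient distributivity towards expansion. The lexicographic path
order (LPO)~\cite{KL80} can, but its best known algorithms are
quadratic~\cite{Loc06b}. Saito and Hirokawa~\cite{SH26a,SH26b} introduced
generalized weighted path orders (GWPOs), which extend weighted path orders
(WPOs)~\cite{YKS15}. They identified a ground total subclass, and a subclass
that needs only linearly many comparisons in the base relations. One may
therefore hope for an order that has both the strength of the LPO and the speed
of the KBO.

We show that this hope contradicts the Hitting Set Conjecture of fine-grained
complexity~\cite{AVW16}. Under the conjecture, \emph{every} ground total
reduction order that orients six semiring axioms in the usual directions needs
essentially quadratic time, however the order is defined. For simplification
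orders two of the axioms suffice (\cref{thm:main}).

We then locate the source of this cost for path orders. Snyder~\cite{Sny93}
decides the LPO in time $O(n\log n)$ for ground terms and total precedences.
Problem~30 of the RTA list~\cite{Sny91}, posed in 1991, points out that his
technique covers neither variables nor partial precedences. For total
precedences we extend his bound, unconditionally, to terms with variables,
provided each variable occurs boundedly often in the left term. The algorithm
works for ground total WPOs when comparisons in the algebra have unit cost
(\cref{thm:wpo}). Finally, without a bound on occurrences, we classify all LPOs
over fixed finite signatures: each is decidable in time $O(n\log n)$ or is
essentially quadratic under the conjecture (\cref{thm:dichotomy}).

\section{Reduction Orders}
\label{sec:ro}

A \emph{rewrite preorder} is a preorder on terms closed under contexts and
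substitutions. A \emph{reduction order} is a well-founded strict order with
these two closure properties. It is \emph{ground total} if it relates any two
distinct ground terms. It is a \emph{simplification order} if it has the
\emph{subterm property}, that is, if every term is greater than its proper
subterms. We write $\geqslant$ for the reflexive closure of an order $>$ on
terms.

Throughout the paper the signature is finite, and both the signature and the
order are fixed. The input consists of two terms $s$ and $t$ given as trees,
and $n = |s| + |t|$. Time is measured on a random access machine with words of
$O(\log n)$ bits.

Our reductions start from the following problem. An \emph{instance} consists of
subsets $S_1,\dots,S_N$ and $T_1,\dots,T_N$ of $\{1,\dots,D\}$, where
$N \geqslant 2$ and $D \geqslant 1$. It is \emph{covered} if every $T_j$ is
included in some $S_i$. An instance is thus not covered exactly when some $T_j$
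meets the complements of all $S_i$. So the \emph{Hitting Set Conjecture} of
Abboud, Vassilevska Williams and Wang~\cite{AVW16} can be stated as follows:
\begin{quote}
There is no $\varepsilon > 0$ such that, for every $c \geqslant 1$, one can
decide in time $O(N^{2-\varepsilon})$ whether an instance with $D = c\log N$ is
covered.
\end{quote}

\begin{definition}
A relation $>$ on terms is \emph{HS-hard} if from every instance one can
compute, in time $O(ND^2)$, terms $s$ and $t$ such that $s > t$ if and only if
the instance is covered.
\end{definition}

Suppose that an HS-hard relation is decidable in time $O(n^{2-\varepsilon})$,
where $0 < \varepsilon < 1$. Then for every $c$ the instances with
$D = c \log N$ are decidable in time $O(N^{2-\varepsilon/2})$, and the
conjecture fails.

Consider the following term rewrite systems, in which $*$ binds more strongly
than $+$.
\begin{align*}
\RR &= \{\, (x*y)*z \to x*(y*z), \quad (x+y)*z \to x*z + y*z \,\} \\
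\UU &= \{\, \m{0}*x \to \m{0}, \quad \m{1}*x \to x, \quad
            \m{0}+x \to x, \quad x+\m{0} \to x \,\}
\end{align*}
The signature may contain further symbols.

\begin{theorem}
\label{thm:main}
The following orders are HS-hard:
\begin{enumerate}[a.]
\item every simplification order $>$ with $\RR \subseteq {>}$, and
\item every ground total reduction order $>$ with $\RR \cup \UU \subseteq {>}$.
\end{enumerate}
Hence, under the Hitting Set Conjecture, none of them is decidable in time
$O(n^{2-\varepsilon})$ for any $\varepsilon > 0$.
\end{theorem}

\begin{example}
\label{ex:lpo}
The LPO with the precedence ${*} \succ {+} \succ \m{1} \succ \m{0}$ belongs to
both classes and is decidable in quadratic time. Under the conjecture, its
exponent is therefore the best possible in either class. If distributivity is
removed, the remaining five rules are oriented by the KBO with this precedence
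and all weights equal to $1$.
\end{example}

Since the order is unknown, the rules have to force both possible answers. We
construct $s$ and $t$ so that $s$ can be decreased to $t$ when the instance is
covered, and $t\sigma$ can be decreased to $s\sigma$ for some substitution
$\sigma$ when it is not.

In case~a the signature need not have constants, and we let both $\m{0}$ and
$\m{1}$ stand for one fixed variable. In either case, a term built from
$\m{0}$, $\m{1}$, $+$ and $*$ is called \emph{closed}. Sums are bracketed to
the right. For a word $W = u_1 \cdots u_l$ whose letters are terms, and a term
$v$, we write
\[
W[v] = u_1 * (u_2 * \cdots * (u_l * v) \cdots)
\qquad\text{and}\qquad
\prd{W} = W[\m{1}].
\]
Here $W[v] = v$ if $W$ is empty. The word consisting of $r$ copies of $u$ is
denoted by $u^r$.

\begin{definition}
\label{def:terms}
Given an instance, take fresh variables $x_1,\dots,x_D$ and let
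\[
r = D + 2, \qquad
o = \m{1} + \m{0}, \qquad
y_d = o * x_d + \m{1}, \qquad
\nu = \underbrace{\m{1} + \cdots + \m{1}}_{N}.
\]
For a set $X = \{d_1 < \cdots < d_l\}$ let
$P(X) = \prd{y_{d_1}^r \cdots y_{d_l}^r}$. We define
\[
s = \nu * \bigl(o * P(S_1) + \cdots + o * P(S_N)\bigr),
\qquad
t = P(T_1) + \cdots + P(T_N).
\]
The term obtained from $s$ by one distributivity step at the root is denoted by
$s'$.
\end{definition}

These terms can be written down in time $O(ND^2)$. The step from $s$ to $s'$ is
possible because $N \geqslant 2$.

\begin{lemma}
\label{lem:gap}
Let $\gtrsim$ be a rewrite preorder with $\RR \subseteq {\gtrsim}$. Assume that
\begin{enumerate}[a.]
\item $\gtrsim$ has the subterm property, or
\item $\UU \subseteq {\gtrsim}$ and $\gtrsim$ has the subterm property on
ground terms.
\end{enumerate}
If the instance is covered then $s' \gtrsim t$. Otherwise
$t\sigma \gtrsim s\sigma$ for some substitution $\sigma$.
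\end{lemma}
\begin{proof}
In both cases $\gtrsim$ has the subterm property on closed terms. Moreover,
arbitrary terms $u, u_1, \dots, u_N$ satisfy
\begin{equation}
\label{eq:select}
\m{1} * u \gtrsim u, \qquad
y_d * u \gtrsim u, \qquad
o * u_1 + \cdots + o * u_N \gtrsim u_i.
\end{equation}
In case~a these are instances of the subterm property. In case~b we have
$o \gtrsim \m{0}$ and $o \gtrsim \m{1}$, and the first inequality is a rule.
For the second we replace $o$ in $y_d$ by $\m{0}$ and rewrite with $\UU$. For
the third we replace the $i$-th displayed $o$ by $\m{1}$ and the others by
$\m{0}$, and rewrite with $\UU$. Applying distributivity $N-1$ times, first at
the root, and then $\m{1} * u \gtrsim u$, we also get
\begin{equation}
\label{eq:copy}
\nu * u \gtrsim \underbrace{u + \cdots + u}_{N}.
\end{equation}

Suppose that the instance is covered, and write $s = \nu * u$. The derivation
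of~\eqref{eq:copy} passes through $s'$, so $s' \gtrsim u + \cdots + u$. For
each $j$ choose $i$ with $T_j \subseteq S_i$. By~\eqref{eq:select} we can
select $P(S_i)$ from $u$ and then delete all factors $y_d$ with $d \notin T_j$.
Hence $u \gtrsim P(T_j)$ for every $j$, and $s' \gtrsim t$ follows.

Suppose now that $T = T_j$ is included in no $S_i$. Then $m = |T|$ is positive.
Let $a = o * \m{1} + \m{1}$ and define
\[
x_d\sigma =
\begin{cases}
\nu + \prd{a^r} & \text{if } d \in T, \\
\m{1} & \text{otherwise.}
\end{cases}
\]
For $d \notin T$ we have $y_d\sigma = a$. For $d \in T$ the term $y_d\sigma$ is
one and the same closed term $b$, and $\nu$, $o$ and $\prd{a^r}$ are subterms
of $b$. Using associativity $r$ times gives
$\prd{a^r} * u \gtrsim a^r[\m{1} * u] \gtrsim a^r[u]$. Therefore every closed
term $u$ satisfies
\begin{equation}
\label{eq:spend}
b * u \gtrsim a^r[u], \qquad
b * u \gtrsim o * u, \qquad
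b * u \gtrsim \nu * u, \qquad
b * u \gtrsim u.
\end{equation}

The term $P(S_i)\sigma$ has the form $\prd{W_i}$, where $W_i$ is a
concatenation of blocks $b^r$ and blocks $a^r$. There are
$|S_i \cap T| \leqslant m-1$ blocks of the first kind and
$|S_i \setminus T| \leqslant D-1$ of the second. By~\eqref{eq:spend}, a single
factor $b$ can be turned into a whole block $a^r$ or into the factor $o$, or it
can be deleted. So $M = r(m-1) + D$ satisfies
\[
\prd{b^M} \gtrsim o * P(S_i)\sigma \qquad \text{for all } i.
\]
Since $rm = M + 2$, we conclude from~\eqref{eq:spend} and~\eqref{eq:copy} that
\[
t\sigma \gtrsim P(T)\sigma = \prd{b^{M+2}}
\gtrsim \nu * (\nu * \prd{b^M})
\gtrsim \nu * (\prd{b^M} + \cdots + \prd{b^M})
\gtrsim s\sigma. \qedhere
\]
\end{proof}

The lemma applies to more than reduction orders. Recall that a \emph{reduction
pair} $({\gtrsim},{>})$ consists of a rewrite preorder and a well-founded order
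closed under substitutions, such that ${>} \cdot {\gtrsim}$ and
${\gtrsim} \cdot {>}$ are included in $>$.

\begin{proposition}
\label{prop:pair}
Let $({\gtrsim},{>})$ be a reduction pair such that $\gtrsim$ satisfies the
assumptions of \cref{lem:gap} and $(x+y)*z > x*z + y*z$. Then $>$ is HS-hard.
\end{proposition}
\begin{proof}
If the instance is covered then $s > s' \gtrsim t$, and so $s > t$. Otherwise
$s > t$ would yield $s\sigma > t\sigma \gtrsim s\sigma$, contradicting
irreflexivity.
\end{proof}

\begin{proof}[Proof of \cref{thm:main}]
We apply \cref{prop:pair} to $({\geqslant},{>})$. In case~b we need the subterm
property on ground terms. It follows from totality, as $u > C[u]$ would give
the infinite sequence $u > C[u] > C[C[u]] > \cdots$.
\end{proof}

\cref{prop:pair} needs associativity only as a weak inequality. Thus it also
covers AC-compatible simplification orders that orient distributivity and treat
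$*$ as an AC symbol.

How does this fit with the linear bound of Saito and Hirokawa? Their procedure,
based on \cite[Proposition~7]{SH26a}, makes $O(n)$ calls to the base relations.
If the order falls under \cref{thm:main}, the cost has moved into these calls.
Under the conjecture they cannot be answered in time $O(n^{1-\varepsilon})$
each, even after preprocessing $s$ and $t$ for time $O(n^{2-\varepsilon})$.

The quadratic LPO algorithm has been described as asymptotically
optimal~\cite[Appendix~C.2]{HCKV25}, but we have not found a proof of a
matching lower bound in the literature. The NP-hardness of a single LPO
inequality~\cite{CT94} concerns a different question, namely whether some
ground instance satisfies it. Encoding sets by small trees is a familiar
technique in fine-grained complexity; see for example~\cite{ABHVZ16}. What
\cref{lem:gap} adds is that one encoding works for all orders in
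\cref{thm:main}.

\section{Weighted Path Orders}
\label{sec:wpo}

The term $s$ of \cref{def:terms} repeats its variables many times. In this
section we prove that such repetition is necessary for the hardness of LPOs
with total precedences. The algorithm applies to WPOs, so we present it for
them.

A \emph{precedence} $\succ$ is a strict partial order on function symbols. Let
$\AA$ be an algebra whose carrier has a preorder and a compatible well-founded
order included in that preorder. We assume that $\AA$ is weakly monotone and
weakly simple. The latter means that the value of every operation is at least
each of its arguments. As usual, $u \geqslant_\AA v$ and $u >_\AA v$ mean that
the corresponding inequality holds under all assignments.

\begin{definition}[\cite{YKS15}]
\label{def:wpo}
The \emph{weighted path order} $>$ induced by $\AA$ and $\succ$ is defined as
follows: $u > v$ if
\begin{enumerate}[(W1)]
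\item $u >_\AA v$, or
\item $u_i \geqslant v$ for some argument $u_i$ of $u$, or
\item $u \geqslant_\AA v$, $u \gg v$, and $u > v_i$ for all arguments $v_i$ of
$v$.
\end{enumerate}
Here $u \gg v$ means that $u = f(u_1,\dots,u_a)$, $v = h(v_1,\dots,v_b)$, and
either $f \succ h$, or $f = h$ and $(u_1,\dots,u_a) >^\lex (v_1,\dots,v_b)$.
\end{definition}

The customary guard $u \geqslant_\AA v$ in (W2) is redundant, by weak
simplicity and the inclusion ${>} \subseteq {\geqslant_\AA}$. Every WPO is a
simplification order~\cite{YKS15}; see also \cite[Theorem~3.18]{SH26b}. In
particular, $u \geqslant v$ implies that all variables of $v$ occur in $u$. The
WPO is ground total when the precedence and the algebra are totally ordered.
The LPO is the WPO of the one-element algebra, for which $\geqslant_\AA$ always
holds and $>_\AA$ never does.

A \emph{step} is a machine operation, or a test $u \geqslant_\AA v$ or
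$u >_\AA v$ on subterms of the input. Counting such tests as single operations
follows~\cite{SH26a}. For the LPO, the number of steps is the ordinary running
time.

\begin{theorem}
\label{thm:wpo}
Let $>$ be a ground total WPO with a total precedence. If no variable occurs
more than $k \geqslant 1$ times in $s$, then $s > t$ is decidable in
$O((|s| + k|t|)\log n)$ steps.
\end{theorem}

\begin{corollary}
For an LPO with a total precedence, $s > t$ is decidable in time $O(n\log n)$
when $s$ is linear and $t$ is arbitrary.
\end{corollary}

Unlike the efficient subclass of~\cite{SH26a}, the theorem does not require
$>_\AA$ to have the subterm property. On the other hand, it does not cover
arbitrary GWPOs, since the proof relies on the second base relation being a
precedence. As we may assume $k \leqslant n$, \cref{ex:lpo} shows that the
factor $k$ cannot be lowered to $k^{1-\varepsilon}$ under the Hitting Set
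Conjecture.

We begin the proof with standard preprocessing. Numbering the subterms of $s$
and $t$ bottom-up with a search tree takes time $O(n\log n)$. Afterwards
equality of subterms is tested in constant time, and the occurrences of each
subterm are available in preorder. An \emph{ancestor} of a position is a prefix
of it, possibly the position itself. We store the $2^i$-th ancestors of all
positions of $s$. If positions carry keys from a totally ordered set, we also
store the maximal key along each of these jumps. This takes time $O(n\log n)$,
and each of the following can then be found in $O(\log n)$ steps:
\begin{itemize}
\item the deepest common ancestor of two positions;
\item the deepest ancestor of a position that has a given property, provided
that the property is inherited by ancestors and can be tested in $O(1)$ steps;
\item the deepest ancestor of a position whose key exceeds a given value.
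\end{itemize}
The last search also applies to an array, viewed as a path.

The first lemma gives Snyder's bound~\cite{Sny93} in the form we need. It holds
for every WPO, including those with partial precedences.

\begin{lemma}
\label{lem:sort}
Let $G$ be a set of subterms of $s$ and $t$ that is closed under subterms and
totally ordered by a WPO $>$. Then $G$ can be sorted in $O(n\log n)$ steps.
\end{lemma}
\begin{proof}
We output $G$ in increasing order. Call a term \emph{ready} if it has not been
output but all its arguments have. By the subterm property, the least remaining
term is ready. Let $u$ and $v$ be ready. All their arguments are smaller than
both $u$ and $v$. So (W2) fails and the last condition of (W3) holds. The test
$u \gg v$ only involves terms whose ranks are known. Hence $u > v$ is decided
in $O(1)$ steps. It suffices to keep the ready terms in a balanced search tree,
together with a counter of the missing arguments of each other term, and to
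remove the minimum repeatedly.
\end{proof}

From now on $>$ satisfies the assumptions of \cref{thm:wpo}. Then $\gg$ is a
strict order that is total on ground terms. Let $g_1 < \cdots < g_m$ be the
ground subterms of $t$. By transitivity, each term $u$ has a \emph{threshold}
$\rho(u) \in \{0,\dots,m\}$ such that $u > g_j$ if and only if
$j \leqslant \rho(u)$.

\begin{lemma}
\label{lem:threshold}
The thresholds of all subterms of $s$ can be computed in $O(n\log n)$ steps.
\end{lemma}
\begin{proof}
After applying \cref{lem:sort}, we sort the terms $g_j$ a second time, now by
$\gg$. Let $\lambda_j \in \{1,\dots,m\}$ be the rank of $g_j$ in this second
order. We treat the subterms $u$ of $s$ bottom-up. The thresholds of the
arguments of $u$ are then known, so each of the following conditions is tested
in $O(1)$ steps.
\begin{itemize}
\item (W1) or (W2) holds for $u$ and $g_j$. This is equivalent to
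$j \leqslant \alpha$ for some $\alpha$.
\item $u \geqslant_\AA g_j$. This is equivalent to $j \leqslant \beta$ for some
$\beta$.
\item $u \gg g_j$. This is equivalent to $\lambda_j \leqslant \gamma$ for some
$\gamma$.
\end{itemize}
The equivalences follow from transitivity, compatibility and
${>} \subseteq {\geqslant_\AA}$. We find
$\alpha,\beta,\gamma \in \{0,\dots,m\}$ by binary search. A search in the
array $(\lambda_j)$ gives the least $j > \alpha$ such that $j > \beta$ or
$\lambda_j > \gamma$. Note that $j \leqslant m+1$.

We claim that $\rho(u) = j-1$. Clearly $u > g_i$ for $i \leqslant \alpha$. For
$\alpha < i < j$ we get $u > g_i$ by (W3) and induction on $i$, because the
arguments of $g_i$ are among $g_1,\dots,g_{i-1}$. If $j \leqslant m$, none of
(W1)--(W3) applies to $u$ and $g_j$. Thus each $u$ costs $O(\log n)$ steps.
\end{proof}

For a non-ground subterm $v$ of $t$ we compute the set
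\[
U(v) = \{\, p \mid p \text{ is a position of } s \text{ with } s|_p > v \,\}.
\]
It is closed under ancestors. We represent it by the preorder list of its
\emph{tips}, the elements that have no child in $U(v)$. The subterms at the
tips are disjoint and each contains all variables of $v$, so there are at most
$k$ tips. If $U(v)$ is not empty, the deepest ancestor of a position $q$ in
$U(v)$ is found in $O(\log n)$ steps. Indeed, it is the deepest common ancestor
of $q$ and one of the at most two tips next to $q$ in preorder. This also
decides membership in $U(v)$.

The main task is to find the deepest positions at which (W3) applies without
walking along the paths of $s$. To this end we express $\gg$ by keys. For a
subterm $u$ of $s$ or a ground subterm $u$ of $t$, let
\[
\code(u) =
\begin{cases}
2j & \text{if } u = g_j, \\
2\rho(u)+1 & \text{if } u \notin \{g_1,\dots,g_m\}.
\end{cases}
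\]
Then $u = g_j$ is equivalent to $\code(u) = \code(g_j)$, and $u > g_j$ to
$\code(u) > \code(g_j)$. All codes are at most $2m+1$. If
$s|_p = f(u_1,\dots,u_a)$, the $c$-th child $pc$ of $p$ gets the key
\[
\key(pc) = (f, \code(u_1), \dots, \code(u_{c-1}), 2m+3).
\]
Now let $v = h(v_1,\dots,v_b)$ be a non-ground subterm of $t$ whose first
non-ground argument is $v_j$. We put
\[
\key(v) = (h, \code(v_1), \dots, \code(v_{j-1}), 2m+2).
\]
Keys are ordered lexicographically, using $\succ$ on the first entries. The
keys of positions do not depend on $v$, so they are preprocessed only once.

Choose a variable $x$ of $v_j$. A position $p$ is a \emph{fork} if at least two
arguments of $s|_p$ contain $x$. Furthermore, let
\[
C = \{\, p \mid s|_p \geqslant_\AA v \text{ and } s|_p > v_i
\text{ for all } 1 \leqslant i \leqslant b \,\}.
\]
This set is closed under ancestors, and $s|_p$ contains $x$ whenever $p \in C$.

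\begin{lemma}
\label{lem:key}
Let $pc \in C$. If $\key(pc) > \key(v)$ then $s|_p \gg v$. The converse holds
if $p$ is not a fork.
\end{lemma}
\begin{proof}
Write $s|_p = u = f(u_1,\dots,u_a)$ and $i = \min\{c,j\}$. Suppose that
$f \neq h$, or that $u_l \neq v_l$ for some $l < i$. The terms
$v_1,\dots,v_{i-1}$ are ground. So the first difference decides $u \gg v$ and
$\key(pc) > \key(v)$ in the same way.

Otherwise $f = h$ and $u_l = v_l$ for all $l < i$. If $c \leqslant j$ then
$\key(pc) > \key(v)$, because of the entry $2m+3$. Also $u_c > v_c$ follows
from $pc \in C$, and hence $u \gg v$. If $c > j$ then $\key(pc) < \key(v)$,
because $\code(u_j) < 2m+2$. In this case assume that $p$ is not a fork. As
$u_c$ contains $x$, the argument $u_j$ does not. Thus $u_j \geqslant v_j$
fails, and so does $u \gg v$.
\end{proof}

\begin{proof}[Proof of \cref{thm:wpo}]
If $t$ is ground, \cref{lem:threshold} suffices. Otherwise $s > t$ holds if and
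only if $U(t)$ is not empty. We compute $U(v)$ bottom-up for all non-ground
subterms $v$ of $t$, using $O(k\log n)$ steps for each.

If $v$ is a variable, $U(v)$ consists of the proper ancestors of its
occurrences in $s$. Otherwise we use the notation above. If $x$ does not occur
in $s$ then $U(v)$ is empty. If it does, then for each occurrence $q$ of $x$ we
determine the deepest ancestor $q^C$ of $q$ in $C$, if there is one. This takes
$O(\log n)$ steps. Indeed, the conditions $s|_p \geqslant_\AA v$ and
$s|_p > v_i$ for ground $v_i$ are inherited by ancestors and tested in $O(1)$
steps, and for non-ground $v_i$ we use the tips of $U(v_i)$. Among the
ancestors of $q$ found for these conditions, $q^C$ is the one closest to the
root. We now collect the following positions, whenever they exist.
\begin{enumerate}[1.]
\item For each occurrence $q$ of $x$, its deepest ancestor $p$ with
$s|_p >_\AA v$.
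\item The parents of the occurrences of $v$ in $s$.
\item Those positions $p$ among the forks and the positions $q^C$ for which
$s|_p$ and $v$ satisfy (W3).
\item For each $q^C$, the parent of its deepest non-root ancestor whose key
exceeds $\key(v)$.
\end{enumerate}
There are at most $k$ occurrences of $x$, and hence at most $k$ of $v$. The
forks are the deepest common ancestors of consecutive occurrences of $x$, so
there are fewer than $k$ of them. A test of (W3) takes $O(\log n)$ steps,
because it needs the order $>$ only with arguments of $v$ on the right. Thus we
obtain $O(k)$ positions in $O(k\log n)$ steps. They all belong to $U(v)$; for
item~4 this follows from the first part of \cref{lem:key}.

Conversely, let $p$ be a tip of $U(v)$. It is an ancestor of some occurrence
$q$ of $x$. We show that $p$ is collected.
\begin{itemize}
\item If (W1) holds at $p$, item~1 yields an element of $U(v)$ that has $p$ as
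an ancestor. Since $p$ is a tip, this element is $p$.
\item If (W2) holds at $p$, some argument of $s|_p$ equals $v$, again because
$p$ is a tip. So item~2 yields $p$.
\item If (W3) holds at $p$, then $p$ is an ancestor of $q^C$. If $p = q^C$ or
$p$ is a fork, item~3 yields $p$. Otherwise the child $pc$ on the path to $q^C$
is in $C$, and $\key(pc) > \key(v)$ by \cref{lem:key}. So item~4 yields an
element of $U(v)$ that has $p$ as an ancestor, and this element is $p$.
\end{itemize}
Finally we sort the collected positions in preorder and delete each one that is
an ancestor of the next. The remaining positions are the tips of $U(v)$.
\end{proof}

\section{Lexicographic Path Orders}
\label{sec:lpo}

We now drop the bound on variable occurrences and admit partial precedences.
Let $\TT(\FF,\XX)$ be the set of terms over a signature $\FF$ and a set $\XX$
of variables, where $\XX$ may be empty. The signature is \emph{monadic} if all
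arities are at most one.

\begin{theorem}
\label{thm:dichotomy}
Let $>$ be the LPO of an arbitrary precedence on a finite signature $\FF$,
restricted to $\TT(\FF,\XX)$.
\begin{enumerate}[1.]
\item If $\FF$ is monadic or $>$ is total on $\TT(\FF,\XX)$, then $>$ is
decidable in time $O(n\log n)$.
\item Otherwise $>$ is HS-hard.
\end{enumerate}
\end{theorem}

\begin{example}
Suppose that $\FF$ contains a binary symbol. If two constants are incomparable
in the precedence, the LPO is HS-hard already on ground terms. If $\FF$
contains a constant $\m{c}$, then for every precedence it is HS-hard on terms
with a single variable $x$, since $x$ and $\m{c}$ are incomparable. So under
the conjecture, the parameter $k$ of \cref{thm:wpo} cannot be replaced by the
number of distinct variables.
\end{example}

For the second part, fix a symbol $f$ of arity at least two and distinct
incomparable terms $a, b \in \TT(\FF,\XX)$. We encode lists of terms by
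\[
[\,] = a, \qquad
[u_1,u_2,\dots,u_l] = f(u_1, [u_2,\dots,u_l], a, \dots, a).
\]
The encoding is injective, because $a$ is a proper subterm of every non-empty
list.

\begin{lemma}
\label{lem:lists}
Let $L = [u_1,\dots,u_l]$ and $K = [v_1,\dots,v_m]$.
\begin{enumerate}[1.]
\item If $K$ is a proper subsequence of $L$ then $L > K$.
\item If $u > v_j$ for all $j$ then $[u] > K$.
\item If $L \geqslant K$ then for every $j$ there is an $i$ with
$u_i \geqslant v_j$.
\item If $L \geqslant K$ and all entries of $L$ and $K$ are in $\{a,b\}$, then
$K$ is a subsequence of $L$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim follows from the subterm property and closure under contexts.
The second follows by induction on $m$, using $[u] > a$ and (W3).

We prove the other two by induction on $l+m$. They are trivial if $m = 0$ or
$L = K$. Otherwise $L > K > a$, so $l > 0$. Let $L'$ and $K'$ be the tails of
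$L$ and $K$. As $a \geqslant K$ is impossible, the definition of the LPO leaves
four cases:
\begin{enumerate}[i.]
\item $u_1 \geqslant K$, and hence $u_1 > v_j$ for all $j$;
\item $L' \geqslant K$;
\item $u_1 > v_1$ and $L > K'$;
\item $u_1 = v_1$ and $L' > K'$.
\end{enumerate}
The third claim is immediate in case~i and follows from the induction
hypothesis in the other cases. For the fourth claim, $u_1 > v_1$ is impossible.
Only cases~ii and~iv remain, and the induction hypothesis applies to both.
\end{proof}

\begin{proof}[Proof of \cref{thm:dichotomy}]
If $>$ is total, we apply \cref{lem:sort} to the set of all subterms of $s$ and
$t$. Suppose that $\FF$ is monadic, and let $\rhd$ be either $>$ or
$\geqslant$. If $s$ or $t$ has size one, evaluating the definition directly
takes linear time. For $s = f(u)$ and $t = h(v)$, the statement $s \rhd t$ is
equivalent to $s > v$ if $f \succ h$, to $u \rhd v$ if $f = h$, and to
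$u \geqslant t$ otherwise. Each of these reductions removes at least one
symbol, so the total time is linear.

For the second part, take an instance. For $X \subseteq \{1,\dots,D\}$ let
$w(X)$ be the list made of $D$ blocks, where the $d$-th block is $a,b$ if
$d \in X$ and is $b$ otherwise. Every such list has exactly $D$ entries $b$.
Hence $w(T)$ is a subsequence of $w(S)$ if and only if $T \subseteq S$. By
\cref{lem:lists}(1,4), this is also equivalent to $w(S) \geqslant w(T)$. In
time $O(ND)$ we build
\[
s = \bigl[\, [w(S_1),\dots,w(S_N)] \,\bigr],
\qquad
t = \bigl[\, [w(T_1)],\dots,[w(T_N)] \,\bigr].
\]
If the instance is covered, then for each $j$ there is an $i$ with
\[
[w(S_1),\dots,w(S_N)] > [w(S_i)] \geqslant [w(T_j)],
\]
and $s > t$ follows from \cref{lem:lists}(2). Conversely, let $s > t$. Applying
\cref{lem:lists}(3) twice, we find for each $j$ an $i$ with
$w(S_i) \geqslant w(T_j)$. So the instance is covered.
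\end{proof}

Could the lower bounds rest on the better known Strong Exponential Time
Hypothesis (SETH) instead? The next observation is an obstacle to this.

\begin{proposition}
\label{prop:certificates}
For every LPO, both $s > t$ and its negation can be verified in
nondeterministic time $O(n\log n)$.
\end{proposition}
\begin{proof}
We number the subterms as in \cref{sec:wpo}. To verify $u > v$, guess a subterm
$u'$ of $u$. Accept if $u' = v$ and $u' \neq u$. If the root of $u'$ is greater
than that of $v$, verify $u' > v_j$ for all arguments $v_j$ of $v$. If the
roots are the same function symbol and the arguments first differ at index $i$,
verify $u'_i > v_i$, and $u' > v_j$ for all $j \neq i$. Reject in the other
cases. This procedure is sound. If $u > v$, it succeeds when $u'$ is a smallest
subterm of $u$ with $u' \geqslant v$. There is at most one call for each
position of $t$.

To verify $u \not\geqslant v$, guess a subterm $v' \neq u$ of $v$. It suffices
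to establish $u \not\geqslant v'$. Accept if $u$ is a variable or an argument
of $v'$. Otherwise, if $v'$ is a variable, or if the root of $u$ is neither
equal to nor greater than that of $v'$, verify $u_l \not\geqslant v'$ for all
arguments $u_l$ of $u$. If the roots are equal and the arguments first differ
at index $i$, verify $u_i \not\geqslant v'_i$, and $u_l \not\geqslant v'$ for
all $l \neq i$. Reject in the other cases. This is sound, since
$u_i \not\geqslant v'_i$ excludes both $u_i \geqslant v'$ and $u \gg v'$. If
$u \not\geqslant v$, take a smallest subterm $v'$ of $v$ with
$u \not\geqslant v'$. Unless $u$ is an argument of $v'$, it is greater than all
arguments of $v'$. Then $u \gg v'$ must fail, and the verification succeeds.
There is at most one call for each position of $s$. Finally, $s > t$ fails
exactly when $s = t$ or $s \not\geqslant t$.
\end{proof}

Carmosino et al.~\cite{CGIMPS16} show that, if the nondeterministic version of
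SETH holds, a problem that has nondeterministic and co-nondeterministic
algorithms of time $T$ cannot be SETH-hard at time $T^{1+\gamma}$, for any
$\gamma > 0$, under deterministic fine-grained reductions. By
\cref{prop:certificates,ex:lpo}, deriving the lower bound of \cref{thm:main} or
\cref{thm:dichotomy} from SETH by such a reduction would refute that
hypothesis.

Our proof of \cref{thm:main} uses associativity in just one place, to turn a
single factor into a block of factors. We leave open whether every
simplification order that orients distributivity alone is HS-hard.

\end{document}
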